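\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Worst-case logarithmic decay of the Kolmogorov $n$-width under Lipschitz nonlinearities, with application to distributed-parameter control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of the decay $d_n(K)=O(n^{-s})$ of the Kolmogorov widths of a bounded set $K$ survives a nonlinear transformation that is Lipschitz but not holomorphic.
For Lipschitz superposition operators $x\mapsto f\circ x$ on $L^2$ and $s>1/2$, the widths of the image are $O((\log n)^{-s-1/2})$, and $f=\sin$ attains this order.
For each $s>0$, there is one such set $K$ on which every nonlinear Lipschitz $f$ with $f(0)=0$ gives widths at least $c(\log n)^{-s-3/4}$.
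For single-input control-affine systems in a separable Hilbert space with globally Lipschitz nonlinearities and controls in $K\subset L^2(0,T)$, the reachable set has widths $O((\log n)^{-s-1/2})$ for all $s\ge0$ and $T>0$.
This is the exact worst-case order already for small, nonlocal Lipschitz perturbations of a bilinear Euler--Bernoulli beam.
A transport equation with rough data shows that the local term $\delta\sin w$ can also cause logarithmic decay.
\end{abstract}

\noindent{\bf Novelty statement.} For bounded sets with widths $O(n^{-s})$, this paper provides:
\begin{itemize}
\item the exact worst-case order of the $n$-width under Lipschitz superposition operators on $L^2$, for $s>1/2$;
\item a proof that only the linear operators in this class preserve algebraic decay on $L^2(0,1)$;
\item a decaying estimate for reachable sets of globally Lipschitz semilinear systems, with no smallness condition, and a matching worst-case lower bound for a perturbed beam;
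\item a logarithmic lower bound for a transport equation with a pointwise analytic nonlinearity.
\end{itemize}

\section{Introduction}

The Kolmogorov $n$-width of a set is the least error with which an $n$-dimensional space can approximate it, so it limits the accuracy of every linear reduced-order model.
Zuyev, Feng, and Benner~\cite{ZFB} studied its behavior under operators $\Pi(x)=\ell_0+\Pi_0x+F(x)$, where $\Pi_0$ is bounded and linear and $F$ need not be differentiable.
In terms of the affine and linear widths $d_n$ and $D_n$, they proved that
\begin{equation}\label{zfb}
\begin{aligned}
d_n(\Pi(K))&\le\|\Pi_0\|\,d_n(K)+\sup_{x\in K}\|F(x)\|,\\
d_{n+m}(\Pi(K))&\le\|\Pi_0\|\,d_n(K)+D_m(F(K)).
\end{aligned}
\end{equation}
They applied the first inequality to reachable sets of bilinear systems, where it leaves a remainder independent of $n$.
Decay rates, and the extension to nonlinear control systems, were left open.
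For a map that is bounded and holomorphic near a compact set $K$ with $d_n(K)=O(n^{-s})$, the image has widths $O(n^{-t})$ for $t<s-1$ by Cohen and DeVore~\cite{CD}, and for all $t<s$ by Li and Zhang~\cite{LZ}.
We show that with Lipschitz continuity in place of holomorphy the remainder can be replaced by a power of $1/\log n$, and in general by nothing smaller.

Section~\ref{sec_aux} collects notation and auxiliary lemmas.
In Section~\ref{sec_sup}, we bound the term $D_m(F(K))$ of~\eqref{zfb} from above and below when $F$ acts pointwise on $L^2$.
This term also limits the accuracy of empirical interpolation of a nonlinearity~\cite{CS}.
Section~\ref{sec_control} gives an upper bound for reachable sets of semilinear control systems.
Its sharpness is proved in Section~\ref{sec_beam} by perturbing the beam model of~\cite{ZFB}.
Section~\ref{sec_transport} treats a transport equation with a local nonlinearity.

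\section{Notations and auxiliary results}\label{sec_aux}

Let $X$ be a real Hilbert space. For nonempty $K,W\subset X$, put $\rho(K,W)=\sup_{x\in K}\inf_{\xi\in W}\|x-\xi\|$.
The widths $D_n(K)$ and $d_n(K)$ are the infima of $\rho(K,W)$ over the linear and the affine subspaces $W$ of dimension at most $n$, respectively.
In particular, $D_0(K)=\sup_{x\in K}\|x\|$.
Since $D_{n+1}\le d_n\le D_n$, our estimates for $D_n$ also hold for $d_n$ with other constants.
Orthogonal projections do not increase widths.

For $s\ge0$ and $r>0$, let $\mathcal K_s(X,r)$ be the class of nonempty sets $K\subset X$ such that
\[
D_n(K)\le r(n+1)^{-s}\qquad\text{for all } n\ge0 .
\]
Every bounded set with $d_n(K)=O(n^{-s})$ belongs to this class for some $r$.
For $s=0$, the class consists of all nonempty subsets of the closed ball of radius $r$ about the origin.
The letters $C,c$ denote positive constants that may change from line to line and never depend on $n$ or $m$.

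The first lemma is standard. Its second part is a form of Carl's inequality~\cite{Carl}.

\begin{lemma}\label{lem_cover}
Let $K\in\mathcal K_s(X,r)$ and $m\in\mathbb N$. Then:
\begin{enumerate}
\item[1)] there are mutually orthogonal subspaces $E_0,E_1,\dots$ with $\dim E_l\le2^lm$ whose orthogonal projections $P_l$ satisfy
\[
\|P_{l+1}x\|\le\|x-P_0x-\dots-P_lx\|\le2r(2^lm)^{-s},\qquad x\in K,\ l\ge0;
\]
\item[2)] $K$ is covered by at most $e^{Cm}$ balls of radius $Crm^{-s}$ with centers in $K$, where $C=C(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1): choose subspaces $W_l$ with $\dim W_l\le2^lm$ and $\rho(K,W_l)\le2r(2^lm)^{-s}$.
Let $E_l$ be the orthogonal complement of $W_0+\dots+W_{l-1}$ in $W_0+\dots+W_l$.

Part~2): take the subspaces that part~1) gives for $m=1$, so that $\|P_lx\|\le2^{s+1}r2^{-ls}$ for all $l\ge0$.
Let $2^J\le m<2^{J+1}$.
For $l\le J$, a comparison of volumes shows that $P_lK$ is covered by at most $\exp(C2^l(1+J-l))$ balls of radius $r2^{-Js}2^{l-J}$.
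The sums of their centers form a $4r2^{-Js}$-net for $K$ with at most $e^{Cm}$ points.
Moving these points into $K$ at most doubles the radius.
\end{proof}

\begin{lemma}\label{lem_levels}
Let $K=\bigcup_mK_m$, where $m$ ranges over a set of powers of two, $\dim\operatorname{span}K_m\le2m$, and $D_0(K_m)\le\beta m^{-s}$.
Then $K$ and its closed convex hull belong to $\mathcal K_s(X,4^s\beta)$.
\end{lemma}

\begin{proof}
The sets $K_m$ with $4m\le n$ together span at most $n$ dimensions.
The elements of the other sets have norm at most $4^s\beta(n+1)^{-s}$.
Taking the closed convex hull does not change widths.
\end{proof}

Our lower bounds use a duality argument familiar from the study of approximate rank (cf.~\cite{KS}).

\begin{lemma}\label{lem_dual}
Let $y_1,\dots,y_N\in K$ and $\phi_1,\dots,\phi_N\in X$ satisfy
\[
\langle y_i,\phi_i\rangle\ge\alpha,\quad\|\phi_i\|\le\beta,\quad\|y_i\|\le Y,\qquad
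\frac1N\sum_{i=1}^N\langle v,\phi_i\rangle^2\le\gamma^2\|v\|^2\quad\text{for all }v\in X .
\]
Then $\beta D_n(K)\ge\alpha-\gamma Y\sqrt n$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto a subspace $W$ with $\dim W\le n$.
Summing the last assumption over an orthonormal basis of $W$ gives $N^{-1}\sum_i\|P\phi_i\|^2\le n\gamma^2$.
Hence $\|P\phi_i\|\le\gamma\sqrt n$ for some $i$, and
$\alpha\le\langle y_i-Py_i,\phi_i\rangle+\langle y_i,P\phi_i\rangle\le\beta\rho(K,W)+\gamma Y\sqrt n$.
\end{proof}

{\em Corollary of Lemma~\ref{lem_dual}:} If $K$ contains $N\ge4n$ orthogonal vectors $y_i$ of norm $\varepsilon>0$, then $D_n(K)\ge\varepsilon/2$. This is the case $\phi_i=y_i/\varepsilon$, $\gamma=N^{-1/2}$.

\medskip
We also use two classical facts.
By Kirszbraun's theorem~\cite[Chap.~1]{BL}, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.
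By the Varshamov--Gilbert bound~\cite[Lemma~2.9]{Ts}, for each $m$ divisible by $8$ there is a set $\Sigma_m\subset\{-1,1\}^m$ of $2^{m/8}$ vectors, any two of which differ in at least $m/8$ coordinates.

\section{Variation of the $n$-width by superposition operators}\label{sec_sup}

If $K\in\mathcal K_s(X,r)$ and $F$ is any operator with Lipschitz constant $\lambda$, then the span of the images of the centers in Lemma~\ref{lem_cover} gives
\begin{equation}\label{baseline}
D_n(F(K))\le C\lambda r(\log n)^{-s}\qquad\text{for large }n.
\end{equation}
We now show that a better estimate holds when $F$ acts pointwise.
Let $X=L^2(\Omega)$ for an arbitrary measure space $\Omega$, and let
\begin{equation}\label{sup}
F(x)(z)=f(x(z)),\qquad f:\mathbb R\to\mathbb R,\quad f(0)=0,\quad|f(t)-f(t')|\le\lambda|t-t'| .
\end{equation}
The proof uses a dyadic block expansion, as in~\cite{CD,LZ}, and the usual count of monomials for pointwise polynomials (cf.~\cite{Alon}).
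In place of holomorphy, we smooth $f$ at a scale that depends on the point $z$.

\begin{theorem}\label{thm_upper}
Let $F$ have the form~\eqref{sup}, and let $K\in\mathcal K_s(L^2(\Omega),r)$. If $s>1/2$, then
\begin{equation}\label{upper}
D_n(F(K))\le C(s)\,\lambda r\,(\log n)^{-s-1/2}\qquad\text{for all }n\ge2 .
\end{equation}
If $0<s\le1/2$, then $D_n(F(K))\le C(s,t)\lambda r(\log n)^{-t}$ for each $0<t<2s$ and all $n\ge2$.
\end{theorem}

\begin{proof}
After replacing $K$ by $K/r$ and $f$ by $f(r\,\cdot)/(\lambda r)$, we may assume that $r=\lambda=1$.
Fix $\eta>0$ and integers $m\ge1$, $J\ge0$. We first prove that
\begin{equation}\label{main_ineq}
D_n(F(K))\le Cm^{-s}\Bigl(m^{-1/2}\sum_{l=0}^J2^{(1/2-s+2\eta)l}+2^{-sJ}\Bigr)\qquad\text{for }n\ge e^{Cm},
\end{equation}
where $C$ depends only on $s$ and $\eta$.

{\em Step 1: localization.}
Take the subspaces and the covering from Lemma~\ref{lem_cover}.
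It suffices to construct an approximating space of dimension at most $e^{Cm}$ for each ball, and then to add these spaces.
Let $x^*$ be the center of one ball, and let $x\in K$ lie in that ball.
Put $v_l=P_l(x-x^*)$ and $v=v_0+\dots+v_J$. Then
\begin{equation}\label{blocks}
\|v_l\|\le b_l:=C(2^lm)^{-s},\qquad\|F(x)-F(x^*+v)\|\le4(2^Jm)^{-s}.
\end{equation}
Let $(e_{lj})_j$ be an orthonormal basis of $E_l$, and define
\[
k_l(z)=\Bigl(\sum_je_{lj}(z)^2\Bigr)^{1/2},\qquad h(z)=\frac1m\sum_{l=0}^J4^{\eta l}b_lk_l(z).
\]
The function $h$ does not depend on $x$.
We have $\|k_l\|\le(2^lm)^{1/2}$, and $|v_l|\le b_lk_l$ by the Cauchy--Schwarz inequality. Therefore,
\begin{equation}\label{h_bounds}
|v_l(z)|\le m4^{-\eta l}h(z)\quad\text{a.e.},\qquad\|h\|\le Cm^{-s-1/2}\sum_{l=0}^J2^{(1/2-s+2\eta)l}.
\end{equation}

{\em Step 2: smoothing.}
Fix a real Schwartz function $\varphi$ with $\int\varphi=1$ and Fourier transform supported in $[-1,1]$.
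Bernstein's inequality gives $\|\varphi^{(j)}\|_{L^1}\le\|\varphi\|_{L^1}$ for all $j$.
For $\theta>0$, put $f_\theta(t)=\int f(t-\theta y)\varphi(y)\,dy$. Since $|f'|\le1$ a.e.,
\begin{equation}\label{smooth}
|f_\theta-f|\le C\theta,\qquad|f_\theta^{(j)}|\le\theta^{1-j}\|\varphi^{(j-1)}\|_{L^1}\le C\theta^{1-j}\quad(j\ge1),
\end{equation}
with $C$ independent of $j$. In particular, every Taylor series of $f_\theta$ converges to $f_\theta$ on $\mathbb R$.
For a nonzero multi-index $\nu=(\nu_0,\dots,\nu_J)$, let
\[
G_\nu(z)=f_{h(z)}^{(|\nu|)}(x^*(z))\prod_{l=0}^J\frac{v_l(z)^{\nu_l}}{\nu_l!}\quad\text{if }h(z)>0,\qquad G_\nu(z)=0\quad\text{if }h(z)=0 .
\]
Where $h=0$, we have $v=0$. Elsewhere, we expand $f_{h(z)}$ about $x^*(z)$.
By~\eqref{h_bounds} and~\eqref{smooth}, almost everywhere on $\Omega$,
\begin{equation}\label{taylor}
|G_\nu|\le Ch\prod_{l=0}^J\frac{(m4^{-\eta l})^{\nu_l}}{\nu_l!},\qquad
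\Bigl|f(x^*+v)-f(x^*)-\sum_{\nu\ne0}G_\nu\Bigr|\le Ch .
\end{equation}
Let $Y_\nu$ be spanned by the products of $\mathbf 1_{\{h>0\}}f_h^{(|\nu|)}(x^*)$ with the monomials that have degree $\nu_l$ in $(e_{lj})_j$ for each $l$.
Each such product is bounded by a multiple of $h$, so $Y_\nu\subset L^2(\Omega)$.
The space $Y_\nu$ contains $G_\nu$, does not depend on $x$, and satisfies
\[
\dim Y_\nu\le\prod_{l=0}^J\binom{2^lm+\nu_l-1}{\nu_l}.
\]

{\em Step 3: truncation.}
Put $[\nu]=\sum_l(l+1)\nu_l$. By~\eqref{taylor},
\[
\sum_{[\nu]>Mm}|G_\nu|\le2^{-\eta Mm}\sum_{\nu\ne0}2^{\eta[\nu]}|G_\nu|
\le Ch\,2^{-\eta Mm}\exp\Bigl(m\sum_{l\ge0}2^{\eta(1-l)}\Bigr)\le Ch,
\]
provided that $M=M(\eta)$ is large enough. For the remaining terms, the binomial series gives
\[
\sum_{0<[\nu]\le Mm}\dim Y_\nu\le4^{Mm}\sum_{\nu\ne0}4^{-[\nu]}\dim Y_\nu
\le4^{Mm}\prod_{l\ge0}(1-4^{-l-1})^{-2^lm}\le4^{Mm}e^m .
\]
Here we used $-\log(1-y)\le2y$ for $0\le y\le1/2$.
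Thus $F(x^*+v)$ lies within $C\|h\|$ of the span of $F(x^*)$ and these $Y_\nu$.
Together with~\eqref{blocks} and~\eqref{h_bounds}, this proves~\eqref{main_ineq}.

{\em Step 4: choice of parameters.}
If $s>1/2$, take $2\eta<s-1/2$ and let $J\to\infty$. The bound in~\eqref{main_ineq} becomes $Cm^{-s-1/2}$.
If $s\le1/2$, choose $J$ with $2^J\le m^{1/(1+4\eta)}<2^{J+1}$.
The bound becomes $Cm^{-s-s/(1+4\eta)}$, which is at most $Cm^{-t}$ for small $\eta$.
Finally, take $m=\lfloor C^{-1}\log n\rfloor$. If this integer is zero, use $D_0(F(K))\le1$.
\end{proof}

The next theorem shows that~\eqref{upper} is sharp and that no nonlinear $f$ avoids logarithmic decay.
It builds on the fact that ridge functions of many variables are poorly approximated by linear spaces; see~\cite{Barron} for sinusoids and~\cite{KS,WL} for other profiles.

\begin{theorem}\label{thm_lower}
For each $s>0$, there is a compact convex set $K\in\mathcal K_s(L^2(0,1),3\cdot4^s)$ such that the operators~\eqref{sup} satisfy, for all $n\ge2$:
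\begin{enumerate}
\item[1)] $D_n(F(K))\ge c(s)(\log n)^{-s-1/2}$ if $f=\sin$;
\item[2)] $D_n(F(K))\ge c(s,f)(\log n)^{-s-3/4}$ whenever $f$ is not linear.
\end{enumerate}
\end{theorem}

\begin{proof}
For $m=2,4,8,\dots$, choose disjoint intervals $I_m\subset(0,1)$ of length $m^{-2s-1}$.
For a given $m$, let $w_0=\mathbf 1_{I_m}$, and let $w_1,\dots,w_m$ be the first $m$ Rademacher functions of $I_m$, extended by zero.
Put
\[
K_m=\Bigl\{\sum_{j=0}^mc_jw_j\ \Big|\ |c_j|\le2\Bigr\},
\]
and let $K$ be the closed convex hull of $\bigcup_mK_m$.
Since $D_0(K_m)\le3m^{-s}$, Lemma~\ref{lem_levels} applies.
The set $K$ is compact because it is closed and bounded and its widths tend to zero.
For $S\subset\{1,\dots,m\}$, write $w_S=w_0\prod_{j\in S}w_j$.

Part~1): if $|S|$ is odd, then
\[
\sin\Bigl(\frac\pi2\sum_{j\in S}w_j\Bigr)=\operatorname{Im}\prod_{j\in S}(iw_j)=\pm w_S .
\]
Hence $F(K)$ contains $2^{m-1}$ orthogonal functions of norm $m^{-s-1/2}$.
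Apply the corollary of Lemma~\ref{lem_dual} with the least power of two $m$ such that $2^{m-1}\ge4n$.

Part~2): a nonlinear Lipschitz function with $f(0)=0$ is not a polynomial.
So the support of its distributional Fourier transform contains a point $\xi_0\ne0$.
Choose $h\in(0,1]$ with $h|\xi_0|<\pi/2$. There is then a function
\[
\phi(t)=\int g(\xi)e^{i\xi t}\,d\xi,\qquad g\in C_c^\infty(\{\xi\mid0<h|\xi|<\pi/2\}),
\]
with $\int f\phi\ne0$.
Taking its real or imaginary part and changing the sign if necessary, we may assume that $\phi$ is real and $\int f\phi>0$.
On the support of $g$, both $|\cos h\xi|$ and $|\sin h\xi|$ are at most some $q<1$.
Since $\int_0^{2h}\sum_k(f\phi)(\tau+2hk)\,d\tau=\int f\phi$, there is $\tau\in[0,2]$ with
\[
\kappa:=\sum_{k\in\mathbb Z}(f\phi)(\tau+2hk)>0 .
\]
We work in $L^2(I_m)$ with normalized Lebesgue measure. For $\sigma\in\{-1,1\}^m$, put
\[
x_\sigma=\tau w_0+h\sum_{j=1}^m\sigma_jw_j\in K_m,\qquad y_\sigma=f\circ x_\sigma,\qquad\phi_\sigma=\phi\circ x_\sigma .
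\]
The function $x_\sigma$ takes the value $\tau+2hk$ with probability $p_k=2^{-m}\binom m{m/2+k}$.
We have $\sqrt m\,p_k\le1$, and $\sqrt m\,p_k\to\sqrt{2/\pi}$ as $m\to\infty$ for each $k$.
By dominated convergence, for large $m$,
\[
\langle y_\sigma,\phi_\sigma\rangle\ge\tfrac12\kappa m^{-1/2},\qquad\|\phi_\sigma\|\le Cm^{-1/4},\qquad\|y_\sigma\|\le Cm^{1/2}.
\]
Expanding $\prod_j(\cos h\xi+i\sigma_jw_j\sin h\xi)$ gives $\phi_\sigma=\sum_Sc_S\bigl(\prod_{j\in S}\sigma_j\bigr)w_S$, where
\[
c_S=\int g(\xi)e^{i\xi\tau}(\cos h\xi)^{m-|S|}(i\sin h\xi)^{|S|}\,d\xi,\qquad|c_S|\le Cq^m .
\]
Parseval's identity in $\sigma$ and Bessel's inequality now yield
\[
2^{-m}\sum_\sigma\langle v,\phi_\sigma\rangle^2=\sum_S|c_S|^2\langle v,w_S\rangle^2\le Cq^{2m}\|v\|^2 .
\]
By Lemma~\ref{lem_dual}, $D_n(\{y_\sigma\})\ge cm^{-1/4}$ if $m$ is large and $n\le q^{-m}$.
Returning to Lebesgue measure multiplies this bound by $|I_m|^{1/2}=m^{-s-1/2}$.
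The least admissible $m$ is at most $C\log n$, which completes the proof.
\end{proof}

{\em Corollary of Theorems~\ref{thm_upper} and~\ref{thm_lower}:}
Let $s>1/2$, and let $\Pi=\ell_0+\Pi_0+F$ act on $X=L^2(0,1)$, with $F$ of the form~\eqref{sup}.
Then $d_n(\Pi(K))=O((\log n)^{-s-1/2})$ for all $K\in\mathcal K_s(X,r)$.
For $f=\sin$ and the set $K$ of Theorem~\ref{thm_lower}, this order is exact for every $\ell_0\in X$ and every bounded linear $\Pi_0$.

Both assertions follow from the second inequality in~\eqref{zfb} with $m=n$, applied to $\Pi$ and to $F=-\ell_0-\Pi_0+\Pi$.

\begin{remark}
The set in Theorem~\ref{thm_lower} is unbounded in $L^\infty$, and $x\mapsto\sin x$ is not a holomorphic operator on $L^2$. So part~1) is consistent with~\cite{CD,LZ}.
\end{remark}

\begin{remark}
The gain of~\eqref{upper} over~\eqref{baseline} requires the pointwise structure.
The points $\sum_j\sigma_jw_j\in K$ with $\sigma\in\Sigma_m$ are $m^{-s}/\sqrt2$-separated.
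By Kirszbraun's theorem, some $1$-Lipschitz operator sends them to orthogonal vectors of norm $m^{-s}/2$.
Hence~\eqref{baseline} is the exact worst-case order over all Lipschitz operators.
\end{remark}

\section{Semilinear control systems}\label{sec_control}

Let $H$ be a separable real Hilbert space, and consider the system
\begin{equation}\label{system}
\dot x(t)=Ax(t)+F(x(t))+u(t)G(x(t)),\quad t\in[0,T],\qquad x(0)=x_0 .
\end{equation}
Here $A$ generates a $C_0$-semigroup, and $F,G:H\to H$ are arbitrary globally Lipschitz operators.
For each $u\in L^2(0,T)$, there is a unique mild solution $x_u$.
For $K\subset L^2(0,T)$, the reachable set is $\mathcal R_T(x_0)=\{x_u(T)\mid u\in K\}$.

The bilinear systems of~\cite{ZFB} correspond to $F=0$ and a bounded linear $G=B$.
Their reachable sets are relatively compact for bounded $K$~\cite{BMS}.
Their endpoint maps are entire and bounded on bounded sets, so~\cite{LZ} gives algebraic decay of $D_n(\mathcal R_T(x_0))$ when $s>0$.
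For the general system~\eqref{system}, estimate~\eqref{baseline} gives only $(\log n)^{-s}$, and no decay for a ball of controls.

We improve this by adding noise to the control.
The counting step adapts the Gaussian shift argument used for linear operators in the dual Sudakov inequality~\cite[Section~3.3]{LT} and in~\cite{KL}.

\begin{theorem}\label{thm_control}
Let $\|e^{tA}\|\le M$ on $[0,T]$, let $F$ and $G$ have Lipschitz constant $\lambda$, and let $\|x_0\|,\|F(0)\|,\|G(0)\|\le b$.
If $K\in\mathcal K_s(L^2(0,T),r)$ with $s\ge0$, then
\begin{equation}\label{control_upper}
D_n(\mathcal R_T(x_0))\le C(\log n)^{-s-1/2}\qquad\text{for all }n\ge2,
\end{equation}
where $C$ depends only on $s,r,T,M,\lambda,b$.
\end{theorem}

\begin{proof}
By Gronwall's lemma, $\|x_u(t)\|\le C$ for all $u\in K$ and $t\in[0,T]$. So it suffices to consider large $n$.
Fix $m\in\mathbb N$, put $\varepsilon=m^{-s-1/2}\le1$, and let $W$ be a scalar Brownian motion under a probability measure $\mathbb P$.
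Since $F$ and $G$ are globally Lipschitz, the equation
\[
dX=(AX+F(X))\,dt+\varepsilon G(X)\,dW,\qquad X(0)=x_0,
\]
has a continuous adapted mild solution with $\sup_{t\le T}\mathbb E\|X(t)\|^4<\infty$~\cite[Chap.~7]{DZ}.
For $u\in K$, let $\mathbb P_u$ be the probability measure with density
\[
Z_u=\exp\Bigl(\frac1\varepsilon\int_0^Tu\,dW-\frac{\|u\|^2}{2\varepsilon^2}\Bigr).
\]
By Girsanov's theorem, $W_u(t)=W(t)-\varepsilon^{-1}\int_0^tu$ is a Brownian motion under $\mathbb P_u$, and
\[
X(t)=e^{tA}x_0+\int_0^te^{(t-\theta)A}\bigl(F(X)+uG(X)\bigr)\,d\theta+\varepsilon\int_0^te^{(t-\theta)A}G(X)\,dW_u(\theta).
\]
The function $\Delta(t)=\mathbb E_u\|X(t)-x_u(t)\|^2$ is bounded, because $\mathbb EZ_u^2<\infty$.
Subtract the integral equation for $x_u$. The Cauchy--Schwarz inequality and the It\^o isometry give
\[
\Delta(t)\le2M^2\lambda^2(\sqrt T+r)^2\int_0^t\Delta\,d\theta+4M^2\varepsilon^2\int_0^t\bigl(\|G(x_u)\|^2+\lambda^2\Delta\bigr)\,d\theta .
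\]
By Gronwall's lemma, $\Delta(T)\le C_1^2\varepsilon^2$, with $C_1>0$ independent of $u$ and $m$. Therefore, the event
\[
\mathcal E_u=\{\|X(T)-x_u(T)\|\le2C_1\varepsilon\}
\]
satisfies $\mathbb P_u(\mathcal E_u)\ge3/4$.

Let $u^*$ be the center of a ball from part~2) of Lemma~\ref{lem_cover}, and let $u\in K$ lie in this ball.
A Gaussian integration gives
\[
\mathbb E_{u^*}(Z_u/Z_{u^*})^2=\exp\bigl(\|u-u^*\|^2/\varepsilon^2\bigr)\le e^{Cm}.
\]
The Cauchy--Schwarz inequality then implies $\mathbb P_{u^*}(\mathcal E_u)\ge\frac9{16}e^{-Cm}$.

Consider a family of controls in $K$ whose endpoints are pairwise more than $4C_1\varepsilon$ apart.
Their events $\mathcal E_u$ are disjoint, so each ball contains at most $2e^{Cm}$ of these controls.
After enlarging $C$, the whole family has at most $e^{Cm}$ members.
The endpoints of a maximal family form a $4C_1\varepsilon$-net for $\mathcal R_T(x_0)$.
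Their span shows that $D_n(\mathcal R_T(x_0))\le4C_1m^{-s-1/2}$ for $n\ge e^{Cm}$, which proves~\eqref{control_upper}.
\end{proof}

\begin{remark}
Unlike the bilinear estimate in~\cite[Section~4]{ZFB}, inequality~\eqref{control_upper} has no constant remainder and needs no smallness of $r\sqrt T$.
With $s=0$, it applies to every bounded set of controls.
\end{remark}

\section{Application to the Euler--Bernoulli beam with a Lipschitz perturbation}\label{sec_beam}

\subsection{Modal representation}

Consider the hinged beam $w_{tt}+a^2w_{zzzz}=u(t)w_{zz}$ on $(0,L)$, with the axial force acting on its whole length.
In the modal coordinates of~\cite[Section~5]{ZFB}, it reads
\[
\dot\xi_k=\omega k^2\eta_k,\qquad\dot\eta_k=-\omega k^2\xi_k-\frac{u}{a}\,\xi_k,\qquad\omega=\frac{a\pi^2}{L^2},\quad k\in\mathbb N .
\]
Put $x_k=\xi_k+i\eta_k$, and regard $H=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Let $e_k$ be its coordinate vectors.
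We study the perturbed system
\begin{equation}\label{beam}
\dot x=Ax+u(t)Bx+F(x),\qquad(Ax)_k=-i\omega k^2x_k,\quad(Bx)_k=-\frac ia\operatorname{Re}x_k,
\end{equation}
with initial states
\begin{equation}\label{initial}
x_0=\sum_{l\ge0}\alpha_le_{2^l},\qquad\alpha_0\ge\alpha_1\ge\dots\ge0,\quad\sum_l\alpha_l^2\le1 .
\end{equation}
The control will store a sign vector in the energies of the modes $2^l$, and $F$ will then excite a different new mode for each sign vector.
In this section, constants may depend on $a,L,T,r,s$, but not on $(\alpha_l)$.

Let $y_u$ be the solution of~\eqref{beam}--\eqref{initial} with $F=0$, and put $\Omega_l=\omega4^l$.
The component of $y_u(t)$ with index $2^l$ equals $\alpha_le^{-i\Omega_lt}\zeta_l(t)$, where
\begin{equation}\label{zeta}
\dot\zeta_l=-\frac{iu}{2a}\bigl(\zeta_l+e^{2i\Omega_lt}\,\overline{\zeta_l}\bigr),\qquad\zeta_l(0)=1 .
\end{equation}
All other components vanish.

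\subsection{Resonant controls}

Let $\tau=\frac14\min\{T,2\pi/\omega\}$ and $\beta>0$.
For a power of two $m\ge8$, index the coordinates of $\sigma\in\Sigma_m$ by $J_m=\{m,\dots,2m-1\}$, and put $\sigma_l=0$ for $l\notin J_m$.
The controls of level $m$ are
\begin{equation}\label{controls}
u(t)=h_m\mathbf 1_{[0,\tau]}(t)\sum_{j\in J_m}\sigma_j\sin(2\Omega_jt),\qquad\sigma\in\Sigma_m,\quad h_m=\beta m^{-s-1/2}.
\end{equation}

\begin{lemma}\label{lem_beam}
Put $g_m=\tau h_m/(4a)$. There are $\beta_0>0$ and $m_0\ge8$ such that, for $\beta\le\beta_0$, $m\ge m_0$, and all $l\ge0$, the controls~\eqref{controls} satisfy
\begin{equation}\label{small}
\|u\|_{L^2(0,T)}\le C\beta m^{-s},\qquad|\zeta_l(t)-1|\le C\beta\le\tfrac12\quad(t\ge0),
\end{equation}
\begin{equation}\label{energy}
\bigl|\,|\zeta_l(t)|-1-g_m\sigma_l\bigr|\le g_m/4\quad(t\ge\tau),
\end{equation}
with $C$ independent of $\beta$.
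\end{lemma}

\begin{proof}
Since $|\Omega_l-\Omega_j|\ge\frac34\Omega_j$ for $l\ne j$, we have, uniformly in $l$ and $t$,
\begin{equation}\label{osc}
\int_0^t\sin(2\Omega_j\theta)\,d\theta=O(4^{-j}),\qquad
\int_0^t\sin(2\Omega_j\theta)e^{2i\Omega_l\theta}\,d\theta=\frac{it}2\delta_{jl}+O(4^{-j}).
\end{equation}
The imaginary part of the second relation gives $\|u\|^2_{L^2}\le Cmh_m^2$.
In particular, $\|u\|_{L^1}\le C\beta$.
As $|\dot\zeta_l|\le|u||\zeta_l|/a$, it follows that $\int_0^\tau|\dot\zeta_l|\,dt\le C\beta$ for $\beta\le1$.
This proves~\eqref{small} for small $\beta$.

Put $p(t)=\frac1{2a}\int_0^tu\,d\theta$ and $q(t)=\frac1{2a}\int_0^tue^{2i\Omega_l\theta}d\theta$.
By~\eqref{osc}, $|p|+|q|\le Ch_m$ and $p(\tau)+q(\tau)=ig_m\sigma_l+O(4^{-m}h_m)$.
Integrating~\eqref{zeta} by parts, we obtain
\[
\begin{aligned}
\zeta_l(\tau)&=1-i\bigl(p(\tau)+q(\tau)\bigr)-i\int_0^\tau\Bigl[(p(\tau)-p)\,\dot\zeta_l+(q(\tau)-q)\,\overline{\dot\zeta_l}\,\Bigr]dt\\
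&=1+g_m\sigma_l+O\bigl((4^{-m}+\beta)h_m\bigr).
\end{aligned}
\]
For large $m$ and small $\beta$, the error is at most $g_m/4$, and $g_m<1$.
Since $\zeta_l$ is constant for $t\ge\tau$, this proves~\eqref{energy}.
\end{proof}

\subsection{Sharpness of Theorem~\ref{thm_control}}

Nonlinearities designed to send many trajectories into orthogonal modes have been used for attractors of dissipative equations; see~\cite{EZK} and the width bounds in~\cite{Sinai}.
For the beam, the difficulty is that an autonomous force with a fixed Lipschitz constant has to resonate with modes of very high frequency.
We achieve this by reading the time from the phases of the modes $2^l$.

\begin{theorem}\label{thm_beam}
Let $T,r>0$ and $s\ge0$.
There are $K\in\mathcal K_s(L^2(0,T),r)$, $c>0$, and $k_0\in\mathbb N$ with the following property.
For every $\delta>0$ and every $x_0$ of the form~\eqref{initial}, there is $F:H\to H$ with $F(0)=0$ and Lipschitz constant at most $\delta$ such that system~\eqref{beam} satisfies
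\[
D_n(\mathcal R_T(x_0))\ge c\,\delta\,\alpha_{k_0\lceil\log n\rceil}\,(\log n)^{-s}\qquad\text{for all }n\ge2 .
\]
\end{theorem}

\begin{proof}
Let $K$ consist of the controls~\eqref{controls} of all levels $m\ge m_0$.
Fix $\beta\le\beta_0$ so small that $K\in\mathcal K_s(L^2(0,T),r)$ by Lemma~\ref{lem_levels}, and that $|\zeta_l-1|\le\omega\tau/(2\pi)$ by~\eqref{small}.

There are at most $2^{m/8+1}$ controls of level at most $m$.
Hence we can assign distinct odd integers $k(u)\ge3$ to the controls $u\in K$ so that $k(u)\le2^m$ at level $m$.
Let $\chi:\mathbb R\to[0,1]$ be a Lipschitz function of period $2\pi/\omega$ that is positive exactly on $(2\tau,3\tau)+(2\pi/\omega)\mathbb Z$.
For $u$ of level $m$, define
\[
\Phi_u(t)=\varepsilon_m\chi(t)e^{tA}e_{k(u)},\qquad\varepsilon_m=\alpha_{2m}m^{-s}.
\]
The numbers $\varepsilon_m$ are nonincreasing. We claim that, for all $u,v\in K$ and $t,t'\in[0,T]$,
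\begin{equation}\label{lip}
\|\Phi_u(t)-\Phi_v(t')\|\le C_2\|y_u(t)-y_v(t')\|,\qquad\|\Phi_u(t)\|\le C_2\|y_u(t)\| .
\end{equation}
The second inequality holds because $\|y_u(t)\|\ge\alpha_0/2\ge\varepsilon_m/2$. For the first one, there are three cases.

{\em Case 1: one of the times, say $t'$, is at most $\tau$.}
Then $\Phi_v(t')=0$, and we may assume that $\chi(t)>0$.
The distance from $t-t'$ to $(2\pi/\omega)\mathbb Z$ is at least $\tau$, so $|e^{-i\omega t}-e^{-i\omega t'}|\ge2\omega\tau/\pi$.
The first mode alone gives
\[
\|y_u(t)-y_v(t')\|\ge\alpha_0\,\omega\tau/\pi\ge c\|\Phi_u(t)\| .
\]

{\em Case 2: $t,t'>\tau$ and $u\ne v$.}
By symmetry, let the levels of $u$ and $v$ be $m\le m'$.
Their sign vectors differ at no fewer than $m/8$ indices $l\in J_m$; if $m<m'$, they differ at all of them.
At each such index, \eqref{energy} shows that the two values of $|\zeta_l|$ differ by at least $g_m/2$. Therefore,
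\[
\|y_u(t)-y_v(t')\|\ge\tfrac12\alpha_{2m}g_m\sqrt{m/8}\ge c\,\varepsilon_m,\qquad\|\Phi_u(t)-\Phi_v(t')\|\le2\varepsilon_m .
\]

{\em Case 3: $t,t'>\tau$ and $u=v$.}
Let $\theta\in[-\pi,\pi]$ be congruent to $\omega(t-t')$ modulo $2\pi$.
The function $\chi(t)e^{-i\omega k(u)^2t}$ has period $2\pi/\omega$, modulus at most $1$, and Lipschitz constant at most $C4^m$. Hence
\[
\|\Phi_u(t)-\Phi_u(t')\|\le C\varepsilon_m\min\{1,4^m|\theta|\}.
\]
Let $l$ be the largest integer in $[0,m]$ with $4^l|\theta|\le\pi$. Either $l=m$ or $4^l|\theta|>\pi/4$.
In both cases, the mode $2^l$ gives
\[
\|y_u(t)-y_u(t')\|\ge\frac{\alpha_l}2\,|e^{i4^l\theta}-1|\ge\frac{\alpha_l}\pi\,4^l|\theta|\ge\frac{\varepsilon_m}4\min\{1,4^m|\theta|\}.
\]
This proves~\eqref{lip}.

Let $H_1\subset H$ consist of the sequences supported on the indices $2^l$, $l\ge0$, and let $P$ be the orthogonal projection onto $H_1$.
By~\eqref{lip}, the rule $y_u(t)\mapsto\Phi_u(t)$, $0\mapsto0$, is a well-defined $C_2$-Lipschitz map from a subset of $H_1$ to $H_1^\perp$.
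Extend it to $\Phi:H_1\to H_1^\perp$ by Kirszbraun's theorem, and put $F=(\delta/C_2)\,\Phi\circ P$.
For $u$ of level $m$, the mild solution of~\eqref{beam} is
\[
x_u(t)=y_u(t)+\frac{\delta\varepsilon_m}{C_2}\Bigl(\int_0^t\chi\,d\theta\Bigr)e^{tA}e_{k(u)} .
\]
Indeed, the second term lies in $H_1^\perp$, vanishes on the support of $u$, and equals $\int_0^te^{(t-\theta)A}F(y_u(\theta))\,d\theta$.

Thus $(I-P)\mathcal R_T(x_0)$ contains $2^{m/8}$ orthogonal vectors of norm $c\delta\varepsilon_m$.
The corollary of Lemma~\ref{lem_dual} gives $D_n(\mathcal R_T(x_0))\ge c\delta\varepsilon_m$ whenever $2^{m/8}\ge4n$.
The least such level satisfies $2m\le k_0\lceil\log n\rceil$ for a suitable $k_0$.
\end{proof}

{\em Corollary of Theorems~\ref{thm_control} and~\ref{thm_beam}:}
Fix $\delta>0$, and let $K$ be as in Theorem~\ref{thm_beam}. For $s=0$, one may also take the whole ball of radius $r$.
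Then system~\eqref{beam} satisfies
\begin{equation}\label{two_sided}
c(\log n)^{-s-1/2}\le\sup_{x_0,F}D_n(\mathcal R_T(x_0))\le C(\log n)^{-s-1/2},\qquad n\ge2,
\end{equation}
where the supremum is over $\|x_0\|\le1$ and $\delta$-Lipschitz $F$ with $F(0)=0$, and the constants may depend on $\delta$.
Moreover, one fixed pair $(x_0,F)$ satisfies
\[
D_n(\mathcal R_T(x_0))\ge\frac{c\,(\log n)^{-s-1/2}}{\log\log n}\qquad\text{for all }n\ge3 .
\]
For the lower bound in~\eqref{two_sided}, put $N=k_0\lceil\log n\rceil$ and take $\alpha_l=(N+1)^{-1/2}$ for $l\le N$, and $\alpha_l=0$ otherwise.
For the fixed pair, take $\alpha_l=c(l+2)^{-1/2}/\log(l+2)$.

\section{Application to a semilinear transport equation}\label{sec_transport}

The perturbation in Theorem~\ref{thm_beam} is nonlocal and is built for the purpose.
Logarithmic decay also occurs with a fixed local nonlinearity. Consider
\begin{equation}\label{transport}
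\frac{\partial w}{\partial t}+\frac{\partial w}{\partial z}=u(t)\mu(z)w+\delta\sin w,\qquad w(0,\cdot)=w_0\in H=L^2(\mathbb R).
\end{equation}
For $\mu\in L^\infty(\mathbb R)$, this system has the form~\eqref{system}.
Its mild solution is obtained along characteristics: for almost every $z$, the function $y(t)=w(t,z+t)$ solves
\begin{equation}\label{char}
\dot y=u(t)\mu(z+t)y+\delta\sin y,\qquad y(0)=w_0(z).
\end{equation}
For $\delta=0$ and $s>0$, the widths of the reachable set decay algebraically, as noted in Section~\ref{sec_control}.

\begin{theorem}\label{thm_transport}
Let $T,r,\delta>0$ and $s\ge0$.
There are $\mu$ with $\|\mu\|_{L^\infty}\le1$, $w_0$ with $\|w_0\|_{L^2}\le1$, and $K\in\mathcal K_s(L^2(0,T),r)$ such that system~\eqref{transport} satisfies
\[
D_n(\mathcal R_T(w_0))\ge\frac{c\,(\log n)^{-s-1}}{\log\log n}\qquad\text{for all }n\ge3 .
\]
\end{theorem}

\begin{proof}
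{\em Step 1: construction.}
Let $0<\tau\le\min\{1,T\}$; it will be fixed below. For $m=4,8,16,\dots$, put
\[
\Lambda_m=\frac{m^{s+1}}\tau,\qquad I_m=\bigl[m,\,m+(\Lambda_m\log_2m)^{-2}\bigr],\qquad w_0=\sum_m\Lambda_m\mathbf 1_{I_m}.
\]
Then $\|w_0\|^2=\sum_{p\ge2}p^{-2}<1$ and $|I_m|\le\tau/(2m)$.
For a given $m$ and $j=1,\dots,m$, let $k_j=2\pi mN^j/\tau$, where the integer $N=N(m)$ will be chosen large.
Define $\mu(z)=\cos(k_jz)$ for $z-m\in[(j-1)\tau/m,\,j\tau/m)$, and let $\mu=0$ outside all these intervals.
Let $K$ consist of the controls
\[
u_\sigma(t)=4m^{-s}\sum_{j=1}^m\sigma_j\cos(k_jt)\,\mathbf 1_{[(j-1)\tau/m,\,(j-1/2)\tau/m]}(t),\qquad\sigma\in\{-1,1\}^m,
\]
for all $m$. Since $\|u_\sigma\|\le4\sqrt\tau\,m^{-s}$, Lemma~\ref{lem_levels} gives $K\in\mathcal K_s(L^2(0,T),r)$ for small $\tau$.

{\em Step 2: the endpoints.}
Write $\Lambda=\Lambda_m$. Since $k_j\tau/m\in2\pi\mathbb Z$, direct integration gives, for $z\in I_m$,
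\[
\int_0^\tau u_\sigma(t)\mu(z+t)\,dt=\frac{S_\sigma(z)}\Lambda,\qquad S_\sigma(z)=\sum_{j=1}^m\sigma_j\cos(k_jz).
\]
Variation of constants in~\eqref{char} yields $|y(\tau)-\Lambda e^{S_\sigma/\Lambda}|\le e^4\delta\tau$.
As $|S_\sigma|\le m\le\Lambda$, we also have $|\Lambda e^{S_\sigma/\Lambda}-\Lambda-S_\sigma|\le S_\sigma^2/\Lambda$.

Write the time-$T$ map of the equation $\dot y=\delta\sin y$ as $y\mapsto y+\psi(y)$.
This map has Lipschitz constant at most $e^{\delta T}$ and differs from the time-$(T-\tau)$ map by at most $\delta\tau$.
Hence the solution $w_\sigma$ with control $u_\sigma$ satisfies, for almost every $z\in I_m$,
\begin{equation}\label{endpoint}
\bigl|w_\sigma(T,z+T)-\Lambda-S_\sigma-\psi(\Lambda+S_\sigma)\bigr|\le C_3\tau\bigl(1+S_\sigma^2/m\bigr),
\end{equation}
where $C_3$ depends only on $\delta$ and $T$.
The function $\psi$ is smooth and $2\pi$-periodic, $|\psi|\le\delta T$, and $\psi(y)$ has the sign of $\sin y$. Thus
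\[
\kappa:=\frac1{2\pi}\int_0^{2\pi}\psi(y)\sin y\,dy>0 .
\]
We now fix $\tau$ small enough for Step~1 and such that $2C_3\tau\le\kappa/8$.

{\em Step 3: the lower bound.}
Put $y_\sigma=\psi(\Lambda+S_\sigma)$ and $\phi_\sigma=\sin(\Lambda+S_\sigma)$.
First replace the phases $k_jz$ by independent random variables, uniform on $[0,2\pi]$. Let
\[
q_0=\sup_{k\in\mathbb N}\Bigl|\frac1{2\pi}\int_0^{2\pi}e^{ik\cos\theta}\,d\theta\Bigr|<1,\qquad q=\frac{1+q_0}2 .
\]
Then $\mathbb ES_\sigma^4\le\frac34m^2$, and $|\mathbb Ee^{ikS_\sigma}|\le q_0^m$ for all integers $k\ne0$.
The Fourier series of $\psi(y)\sin y$ converges absolutely, so $\mathbb E(y_\sigma\phi_\sigma)=\kappa+O(q_0^m)$.
If $\sigma$ and $\sigma'$ differ in $d$ coordinates, the product formula for sines gives $|\mathbb E(\phi_\sigma\phi_{\sigma'})|\le\frac12(q_0^d+q_0^{m-d})$.
The average of this bound over $\sigma'$ equals $q^m$.

For fixed $m$ and $N\to\infty$, the mean over $I_m$ of any continuous periodic function of $(k_1z,\dots,k_mz)$ tends to its mean over the torus.
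This is immediate for trigonometric monomials and follows in general by uniform approximation.
For each large $m$, we can therefore choose $N$ so that, in $L^2(I_m)$ with normalized measure and for all $\sigma$,
\[
\|S_\sigma^2\|\le m,\qquad\langle y_\sigma,\phi_\sigma\rangle\ge\frac\kappa2,\qquad2^{-m}\sum_{\sigma'}|\langle\phi_\sigma,\phi_{\sigma'}\rangle|\le2q^m .
\]
For the remaining $m$, take $N=1$.
The norm of a Gram matrix is at most its largest absolute row sum, so Lemma~\ref{lem_dual} applies to $\{y_\sigma\}$ with $\gamma^2=2q^m$.
The functions $\Lambda+S_\sigma$ span at most $m+1$ dimensions, and the error in~\eqref{endpoint} has norm at most $\kappa/8$.
Restricting the endpoints to $T+I_m$, we obtain
\[
|I_m|^{-1/2}D_n(\mathcal R_T(w_0))\ge D_{n+m+1}(\{y_\sigma\})-\frac\kappa8\ge\frac{3\kappa}8-\delta T\sqrt{2(n+m+1)q^m}.
\]
The right-hand side is at least $\kappa/4$ if $m$ is large and $n\le q^{-m/2}$.
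The least such $m$ is at most $C\log n$, and $|I_m|^{1/2}=\tau m^{-s-1}/\log_2m$. This proves the theorem.
\end{proof}

\section{Conclusions and future work}

The estimates of~\cite{ZFB} assume no differentiability and give no algebraic rate.
Our examples show that no such rate is possible at that level of generality, in contrast to the holomorphic setting of~\cite{CD,LZ}.
For sets with widths $O(n^{-s})$, the optimal replacement for the constant remainder has order $(\log n)^{-s-1/2}$ in two situations.
These are Lipschitz superposition operators on $L^2$ with $s>1/2$, and globally Lipschitz systems~\eqref{system} with $s\ge0$.
In both, a linear space of accuracy $\varepsilon$ needs, in the worst case, a dimension $n$ with $\log n$ of order $\varepsilon^{-2/(2s+1)}$.
The lower bounds use rough data, and they do not exclude algebraic rates under additional spatial regularity.

Three exponents are not determined here.
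For superposition operators with $0<s<1/2$, our bounds place the worst-case power of $1/\log n$ between $2s$ and $s+1/2$.
For $s>1/2$ and an individual nonlinearity such as $f(t)=|t|$, they place it between $s+1/2$ and $s+3/4$.
For the transport equation~\eqref{transport}, they place it between $s+1/2$ and $s+1$.

\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon, Perturbed identity matrices have high rank: proof and applications, {\em Combin. Probab. Comput.} 18 (2009), 3--15.

\bibitem{BMS} J.~M.~Ball, J.~E.~Marsden, and M.~Slemrod, Controllability for distributed bilinear systems, {\em SIAM J. Control Optim.} 20 (1982), 575--597.

\bibitem{Barron} A.~R.~Barron, Universal approximation bounds for superpositions of a sigmoidal function, {\em IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss, {\em Geometric Nonlinear Functional Analysis, Vol.~1}, American Mathematical Society, 2000.

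\bibitem{Carl} B.~Carl, Entropy numbers, $s$-numbers, and eigenvalue problems, {\em J. Funct. Anal.} 41 (1981), 290--306.

\bibitem{CS} S.~Chaturantabut and D.~C.~Sorensen, Nonlinear model reduction via discrete empirical interpolation, {\em SIAM J. Sci. Comput.} 32 (2010), 2737--2764.

\bibitem{CD} A.~Cohen and R.~DeVore, Kolmogorov widths under holomorphic mappings, {\em IMA J. Numer. Anal.} 36 (2016), 1--12.

\bibitem{DZ} G.~Da~Prato and J.~Zabczyk, {\em Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{EZK} A.~Eden, S.~Zelik, and V.~Kalantarov, Counterexamples to regularity of Ma\~n\'e projections in the theory of attractors, {\em Russian Math. Surveys} 68 (2013), 199--226.

\bibitem{KS} A.~R.~Klivans and A.~A.~Sherstov, Lower bounds for agnostic learning via approximate rank, {\em Comput. Complexity} 19 (2010), 581--604.

\bibitem{KL} J.~Kuelbs and W.~V.~Li, Metric entropy and the small ball problem for Gaussian measures, {\em J. Funct. Anal.} 116 (1993), 133--157.

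\bibitem{LT} M.~Ledoux and M.~Talagrand, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem{LZ} Y.~Li and G.~Zhang, Nearly optimal Kolmogorov widths under holomorphic mappings, arXiv:2608.05581, 2026.

\bibitem{Sinai} A.~Sinai, Lower bounds for the Kolmogorov widths of global attractors of dissipative systems, arXiv:2611.19378, 2026.

\bibitem{Ts} A.~B.~Tsybakov, {\em Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{WL} L.~Wu and J.~Long, A spectral-based analysis of the separation between two-layer neural networks and linear methods, arXiv:2108.04964, 2021.

\bibitem{ZFB} A.~Zuyev, L.~Feng, and P.~Benner, Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems, arXiv:2403.06029, 2024.

\end{thebibliography}

\end{document}
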